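\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{appendix}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof That Network Flow Is Exact\\ on Uncongested Transmission Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the question of when a set of power injections that can be routed as a capacitated network flow can also be routed subject to Ohm's law.
Johnson and Dey proved that this is possible once the lines on cycles have thermal limits above a threshold that grows with the size of the network and the spread of the susceptances.
We give a short, self-contained proof of their theorem.
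It takes two weighted sums of the power balance equations, one for lines on cycles and one for the other lines, and it needs no lemmas.
The same argument shows that half the $\ell_1$-norm of the injections is always a sufficient threshold, and a small change in the weights gives the best possible threshold in terms of the original parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

Models of attacks on the transmission grid usually describe the operator's response by a DC optimal power flow (DCOPF) problem.
These models become much easier to solve when Ohm's law is left out, so that the operator solves a capacitated network flow problem instead.
It is therefore useful to know when this simplification leaves the load shed unchanged.

In this note, we study the answer given in Theorem 1 of \citet{JD}.\footnote{Our numbering of their results, and our description of their proof, follow the arXiv version.}
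It says that an injection vector $d$ which is feasible for network flow is feasible for DCOPF if the thermal limits on cycles are at least $\sqrt{\rho}\,\Vert d\Vert_1/2$.
Here $\rho$ is a parameter, defined in Section \ref{sec:theory}, that measures the size of the network and the spread of its susceptances.
Their proof has three lemmas and two claims.
It splits the network at its cut-arcs and writes the flow on each piece using injection shift factors.
It then builds an auxiliary flow on a spanning tree, and compares the Euclidean norms of the two flows through the eigenvalues of a projection matrix.

We know of no other published proof of this theorem, but several earlier works contain closely related facts.
The closest is \citet{BS}, where the authors show that no line in a DC power flow carries more than the total supply, which is $\Vert d\Vert_1/2$.
They express the flow through the pseudo-inverse of the Laplacian and prove that it minimizes energy, and then use this property after reorienting the lines along the flow.
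They also show that Ohm's law is redundant on a tree.

In the study of oblivious routing, \citet[Section 4.1]{KM} cut a network at a threshold value of the potential.
For a unit electrical flow between two nodes, all of the flow crosses such a cut in one direction, so the flows on the cut add up to one.
This standard observation also appears in \citet{FKPS}, and it is the idea behind our proof.
We apply it by multiplying the balance equations by a monotone function of the potential, a device familiar from the $L^1$ theory of elliptic equations (see, e.g., \citealp{BrS}).
With the sign function as the multiplier, $\Vert d\Vert_1$ appears immediately, and there is no need to split $d$ into source-sink pairs.
Table \ref{table:proofs} compares these arguments.

\begin{table}[ht]
\centering
\footnotesize
\caption{Related results and the tools used to prove them.\label{table:proofs}}
\begin{tabular}{l | p{4.2cm} p{5.4cm}}
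\hline
Citation & Result & Tools \\
\hline
\citet{KM} & Flow across a threshold cut, for one source and one sink & Pseudo-inverse, flow conservation \\
\citet{BS} & Line flow bound for general injections & Pseudo-inverse, energy minimization, reorientation of lines \\
\citet{JD} & Theorem \ref{thm:JD} & Splitting at cut-arcs, shift factors, spanning tree flow, eigenvalue bound \\
This note & Theorems \ref{thm:JD} and \ref{thm:half} & Solvability of one linear system, one summation identity \\
\hline
\end{tabular}
\end{table}

Thus, neither the line flow bound nor the use of threshold cuts originates here. What this note adds is:
\begin{enumerate}
\item A complete proof of the theorem of Johnson and Dey, under weaker hypotheses, in which one identity verifies every thermal limit, and
\item As a by-product, the smallest factor that can replace $\sqrt\rho$ in that theorem, namely $\rho/(1+\rho)$.
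\end{enumerate}
Section \ref{sec:formulation} fixes notation, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes.
The proofs are in Appendix \ref{sec:proofs}, with the whole proof of the main theorem in section \ref{sec:proof-thm}.

\section{Problem Formulation}\label{sec:formulation}

The network is a finite digraph $G(\mathcal B,\mathcal K)$.
Each arc joins two distinct nodes, and parallel arcs are allowed.
Paths, cycles, and connectivity are understood without regard to orientation.

\subsection{Nomenclature}

\subsubsection{Sets}
\begin{description}
\item[$\mathcal B$, $\mathcal K$] Buses (nodes) and lines (arcs)
\end{description}

\subsubsection{Parameters}
\begin{description}
\item[$o(k)$, $t(k)$] Tail and head of line $k$
\item[$N$] Incidence matrix: column $k$ has $+1$ in row $o(k)$, $-1$ in row $t(k)$, and $0$ elsewhere
\item[$B_k>0$, $\overline F_k\ge 0$] Susceptance and thermal limit of line $k$
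\item[$B$] Diagonal matrix of the susceptances, the largest being $B_{\max}$ and the smallest $B_{\min}$
\item[$D_b\ge0$, $\overline P_b\ge 0$] Demand and total generation capacity at bus $b$
\end{description}

\subsubsection{Variables}
\begin{description}
\item[$f_k$] Flow on line $k$
\item[$\theta_b$, $p_b$, $l_b$] Phase angle, generation, and load shed at bus $b$
\end{description}

\subsection{Load Shed Formulation}

Ohm's law requires $f_k=B_k(\theta_{o(k)}-\theta_{t(k)})$ for every line $k$, that is, $f=BN^\top\theta$.
The operator's DCOPF problem is
\begin{equation}\label{eq:dcopf}
\begin{aligned}
\min_{f,p,l,\theta}\quad & \sum_{b\in\mathcal B} l_b\\
\text{s.t.}\quad & Nf=p+l-D, \qquad f=BN^\top\theta,\\
& -\overline F\le f\le \overline F,\qquad 0\le p\le \overline P,\qquad 0\le l\le D.
\end{aligned}
\end{equation}
Its \emph{network flow relaxation} omits the constraint $f=BN^\top\theta$.
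As in the theorem of \citet{JD}, the phase angles are unbounded.

\section{Theoretical Analysis of the Network Flow Relaxation}\label{sec:theory}

We compare the two models through the injections that they allow, using the terminology of \citet{JD}.

\begin{definition}
A vector $d\in\R^{|\mathcal B|}$ is \emph{flow-polytope feasible} if some $f$ satisfies $Nf=d$ and $-\overline F\le f\le\overline F$.
It is \emph{DCOPF feasible} if such an $f$ can be chosen of the form $BN^\top\theta$.
\end{definition}

\begin{definition}
An arc $k$ is a \emph{cut-arc} if its ends lie in different components of $G-k$.
Otherwise it lies on a cycle and is a \emph{non-cut-arc}.
For $V\subseteq\mathcal B$, we write $E(V)$ for the set of arcs having both ends in $V$.
\end{definition}

The result that we set out to prove is the following.

\begin{theorem}[\citealp{JD}]\label{thm:JD}
Let $G$ be connected, and let $V^1,\dots,V^m$ be a partition of $\mathcal B$ such that contracting each part to a single node yields a tree.\footnote{Contraction discards the arcs inside the parts and keeps each arc between parts as a separate arc. This is the meaning in the original proof, which uses that arcs between parts lie on no cycle.}
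Set $r(G)=\max_i|V^i|$.
If $d$ is flow-polytope feasible and
\begin{equation}\label{eq:JD}
\overline F_k\ \ge\ \sqrt{\frac{B_{\max}}{B_{\min}}}\,\frac{\sqrt{r(G)-1}}{2}\,\Vert d\Vert_1
\qquad\forall k\in\bigcup_{i=1}^m E(V^i),
\end{equation}
then $d$ is DCOPF feasible.
\end{theorem}

The proof becomes easier once the partition and the square roots are removed from the statement.
We therefore obtain Theorem \ref{thm:JD} as a special case of the next theorem.

\begin{theorem}\label{thm:half}
Let $G$ be any network, connected or not.
If $d$ is flow-polytope feasible and $\overline F_k\ge\frac12\Vert d\Vert_1$ for every non-cut-arc $k$, then $d$ is DCOPF feasible.
\end{theorem}

Both theorems are proved in Appendix \ref{sec:proofs}, section \ref{sec:proof-thm}.
Informally, the flow on a cut-arc is fixed by power balance alone, so imposing Ohm's law cannot change it.
On the other lines, it is enough to know that power runs from larger phase angles to smaller ones, and so passes any given angle at most once.
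In terms of load shed, we obtain:

\begin{corollary}\label{cor:shed}
If $\overline F_k\ge\Vert D\Vert_1$ for every non-cut-arc $k$, then (\ref{eq:dcopf}) and its network flow relaxation have the same optimal value.
This remains true after any attack that deletes lines, disables generators, or forces loads to be shed.
\end{corollary}

The proof is in Appendix \ref{sec:proofs}, section \ref{sec:proof-cor}.

\subsection{Tightness of the Threshold}

Let
\[
\rho=\frac{B_{\max}}{B_{\min}}\,(r(G)-1),
\]
so that the right-hand side of (\ref{eq:JD}) is $\sqrt\rho\,\Vert d\Vert_1/2$.
Proposition 1 of \citet{JD} shows that this is tight within a constant on a family of networks with $\rho=2$.
Since $\rho$ is fixed in that family, there is no conflict with Theorem \ref{thm:half}.
The exact dependence on $\rho$ is as follows.

\begin{proposition}\label{prop:tight}
Theorem \ref{thm:JD} remains true when the right-hand side of (\ref{eq:JD}) is replaced by
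\[
\frac{\rho}{1+\rho}\cdot\frac{\Vert d\Vert_1}{2}.
\]
For any prescribed values of $r(G)\ge2$ and $B_{\max}/B_{\min}\ge1$, it fails with any factor smaller than $\rho/(1+\rho)$.
\end{proposition}

We prove this in Appendix \ref{sec:proofs}, section \ref{sec:proof-prop}; it is not needed for the two theorems.
Letting $r(G)$ grow shows that the constant $\frac12$ in Theorem \ref{thm:half} cannot be lowered, even when all susceptances are equal.

\section{Conclusion}\label{sec:conclusion}

We have derived the exactness of network flow on uncongested grids from two weighted sums of the balance equations.
The resulting threshold is independent of the susceptances and the size of the network, and it continues to apply when an attack breaks the grid into islands.
Proposition \ref{prop:tight} shows that nothing more can be gained from the parameters of Theorem \ref{thm:JD} alone.
Explaining the accuracy that \citet{JD} observe on congested networks will therefore require further information about the grid or its injections.

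\begin{appendices}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:JD} and \ref{thm:half}}\label{sec:proof-thm}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Let $g$ satisfy $Ng=d$ and $-\overline F\le g\le\overline F$.
Since $x^\top NBN^\top x=\sum_e B_e(N^\top x)_e^2$, the symmetric matrix $NBN^\top$ has the same kernel as $N^\top$, and hence the same range as $N$.
So $NBN^\top\theta=d$ for some $\theta$, and $f=BN^\top\theta$ satisfies Ohm's law and $Nf=d=Ng$.
Multiplying on the left by $s^\top$, for any $s\in\R^{|\mathcal B|}$, gives
\begin{equation}\label{eq:identity}
\sum_{e\in\mathcal K}(s_{o(e)}-s_{t(e)})\,f_e\ =\ s^\top d\ =\ \sum_{e\in\mathcal K}(s_{o(e)}-s_{t(e)})\,g_e .
\end{equation}
We use this to check that $|f_k|\le\overline F_k$ for each arc $k$.

If $k$ is a cut-arc, let $s$ be the indicator vector of the component of $G-k$ containing $o(k)$.
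Then (\ref{eq:identity}) reads $f_k=g_k$, so $|f_k|\le\overline F_k$.

Otherwise, let $s_b=\sgn(\theta_b-\tau)\in\{-1,0,1\}$, where $\tau=\frac12(\theta_{o(k)}+\theta_{t(k)})$.
Since $s_b$ is a nondecreasing function of $\theta_b$ and $f_e$ has the sign of $\theta_{o(e)}-\theta_{t(e)}$, every term on the left of (\ref{eq:identity}) is nonnegative.
The term for $e=k$ equals $2|f_k|$.
Hence
\[
2|f_k|\ \le\ s^\top d\ \le\ \Vert d\Vert_1\ \le\ 2\overline F_k. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:JD}]
An arc between different parts is a cut-arc of the contracted tree, and hence of $G$.
So any non-cut-arc $k$ has both of its ends in one part.
This forces $r(G)\ge2$, and then (\ref{eq:JD}) gives $\overline F_k\ge\frac12\Vert d\Vert_1$.
Thus Theorem \ref{thm:half} applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:shed}}\label{sec:proof-cor}

Let $(g,p,l)$ be feasible for the relaxation, and let $d=Ng=p-(D-l)$.
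The columns of $N$ sum to zero, so the nonnegative vectors $p$ and $D-l$ have the same sum.
Therefore
\[
\Vert d\Vert_1\le\Vert p\Vert_1+\Vert D-l\Vert_1=2\Vert D-l\Vert_1\le2\Vert D\Vert_1 .
\]
By Theorem \ref{thm:half}, $(p,l)$ extends to a feasible solution of (\ref{eq:dcopf}).
The two problems thus admit the same pairs $(p,l)$, and so they have the same optimal value.

Disabling generators and forcing load shed only restrict $(p,l)$, and they do so identically in both problems.
Deleting lines creates no new cycles, so the hypothesis on the thermal limits holds in the remaining network.
\qed

\subsection{Proof of Proposition \ref{prop:tight}}\label{sec:proof-prop}

Write $r=r(G)$, and take $f$ and $\theta$ as in section \ref{sec:proof-thm}.
Cut-arcs are handled as before.
Let $k$ be a non-cut-arc, define $\tau$ as before, and let $\Delta=|f_k|/B_k$, which we may assume to be positive.
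A cycle through $k$ contains no cut-arc, so it stays inside one part.
Its other arcs therefore form a path $Q$ of at most $r-1$ arcs between the ends of $k$.
We now keep the terms of (\ref{eq:identity}) that belong to $Q$.
This is a version of the usual effective resistance estimate for a line in parallel with a path (see \citealp{DS}).

Let $s_b$ be the point of $[-1,1]$ nearest to $2(\theta_b-\tau)/\Delta$, and let $x_e=s_{o(e)}-s_{t(e)}$.
As a function of $\theta_b$, the weight $s_b$ is nondecreasing and $(2/\Delta)$-Lipschitz.
Hence, for every arc $e$,
\[
x_ef_e=B_e\,|x_e|\,|\theta_{o(e)}-\theta_{t(e)}|\ \ge\ \frac{\Delta}{2}B_ex_e^2 .
\]
The ends of $k$ have weights $1$ and $-1$, so $|x_k|=2$ and $\sum_{e\in Q}|x_e|\ge2$.
By the Cauchy--Schwarz inequality, $\sum_{e\in Q}x_e^2\ge4/(r-1)$.
Now (\ref{eq:identity}) gives
\[
\Vert d\Vert_1\ \ge\ s^\top d\ \ge\ 2\Delta\Big(B_k+\frac{B_{\min}}{r-1}\Big)\ \ge\ 2|f_k|\Big(1+\frac1\rho\Big),
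\]
where the last step uses $B_{\min}/(r-1)=B_{\max}/\rho\ge B_k/\rho$.
This proves the first statement.

For the second, fix an integer $r\ge2$ and a ratio $\kappa\ge1$.
Let $\rho=\kappa(r-1)$ and $0\le c<\rho/(1+\rho)$.
Let $G$ be a cycle on $r$ buses (two parallel lines if $r=2$), with the single part $V^1=\mathcal B$.
Give one line $k$ susceptance $\kappa$ and thermal limit $c$, and give every other line susceptance $1$ and thermal limit $1$.
Let $d$ be $1$ at $o(k)$, $-1$ at $t(k)$, and $0$ elsewhere.
Then every thermal limit is at least $c\Vert d\Vert_1/2$, and sending the whole unit along the path that avoids $k$ shows that $d$ is flow-polytope feasible.

Any $f$ with $Nf=d$ sends $1-f_k$ along that path.
If $f$ also obeys Ohm's law, then the angle differences along the two routes agree, so $f_k/\kappa=(r-1)(1-f_k)$.
Thus $f_k=\rho/(1+\rho)>c$, and $d$ is not DCOPF feasible.
\qed

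\end{appendices}

\end{document}
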